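# Total Twist Governs the Width of Shallow Actor Networks for Tracking Control of Serial Revolute Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how wide the actor network must be in the reinforcement learning tracking controller of Yao, Si, Wu and Yao, whose performance bounds contain the actor's reconstruction error. For serial revolute arms, the answer is governed by the total twist $T$, the sum of the angles between consecutive joint axes. Suppose that $T\ge2\pi$ and that gravity exerts a peak torque $\mu>0$ on the last joint. We construct a reference on which each joint rests or follows a sinusoid of any given amplitude $\rho\le1$. Along it, every fixed network with one hidden layer of $N$ ridge, radial or product nodes has mean square torque error at least $\mu^2(1/3-4Ne^{-c\rho^2T})$. The weights are unrestricted, and $c>0$ is a small absolute constant. Conversely, for viscous and hyperbolic tangent friction, $e^{4T}$ times a polynomial number of tanh nodes with biases suffice on a box of polynomial size. Logarithmic depth removes the exponential factor. We also bound the closed-loop tracking error from below when the weights are bounded and slowly varying and the feedback gain is finite.

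## I. Introduction

We study the size of the neural networks needed for learning control of robot arms, a principal class of Euler-Lagrange systems. The class ranges from planar two-link arms to snake-like manipulators with many joints. When the model of an $n$-joint arm is known, the torque for a given motion can be computed in $O(n)$ operations [2], or in $O(\log n)$ parallel steps [3]. When it is unknown, a common practice is to represent that torque by a network with one hidden layer [4], [5].

Yao, Si, Wu and Yao [1] combine such a network with backstepping and train both of its weight layers by direct heuristic dynamic programming. Their bounds on the tracking error and on the distance to the optimal control [1, Theorems 1 and 3] contain a bound $\epsilon_{am}$ on the reconstruction error of the actor. They argue that the backstepping feedback helps by shrinking the domain that the networks must represent, and they obtain good results with six and eight hidden nodes on planar arms. How small $\epsilon_{am}$ can be made at a given width is left open. The most favorable domain that feedback could deliver is the reference trajectory itself, so we examine the question there.

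Existing approximation theory does not settle this question. Barron's upper bound [6] depends on a Fourier norm of the target. Lower bounds for smoothness classes [7] concern their worst member, whereas arms form a finite-dimensional family. Exponential lower bounds for explicit functions are known for heavy-tailed inputs [8], [9], for bounded inputs with restricted weights [10], [11], and for Gaussian inputs [12]. The closest work in method is [13], which avoids weight restrictions under product distributions by a test that sends every ridge function to a matrix of rank at most one. The targets in these works are chosen to be hard. To our knowledge, no superpolynomial width bound has been proved for the dynamics of a robot arm.

Our proof also uses a rank-one test, and we claim no priority for that principle. Splitting the variables alternately to obtain a matrix of high rank is an idea from arithmetic complexity [14] and from the tensor analysis of networks [15]. Trade-offs between width and depth for products in finite groups are studied in [16]. The new ingredients here are a geometric reduction that applies to every arm with enough twist, a symmetry that cancels all inertial and friction torques, and a proof that almost all of the gravity torque lies in harmonics of exponentially high rank.

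The paper makes three contributions.

1. We prove a lower bound along a sinusoidal reference, for arms whose last joint is loaded by gravity. It allows arbitrary weights and continuous activations, and it covers perceptron, radial basis and tensor-product networks with one hidden layer.
2. We prove an upper bound that is also exponential in $T$. For such arms, with polynomially bounded parameters and the friction model of Assumption 2, polynomial width suffices on the input box if and only if $T=O(\log n)$.
3. We transfer the lower bound to the tracking error, for every learning rule with bounded, slowly varying weights and finite feedback gain.

Section II states the problem. Section III constructs the references, and Section IV decomposes the torque and the actor into harmonics. Section V proves the main results. Section VI works out two examples, and Section VII concludes.

## II. Problem Formulation

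A serial arm consists of $n$ rigid links, connected to each other and to a fixed base by revolute joints with angles $q\in\mathbb R^n$. Let $R(z,t)$ be the rotation by angle $t$ about the unit vector $z$, and let $z_i$ be the direction of axis $i$ at $q=0$. A material point of link $i$ has position

$$p(q)=o+\sum_{l=1}^{i}\mathcal R_l(q)d_l,\qquad \mathcal R_l(q)=R(z_1,q_1)\cdots R(z_l,q_l),\tag{1}$$

where $o$ and $d_l$ do not depend on $q$. The motion obeys

$$M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+F(\dot q)+\tau_d=u.$$

Here $F$ is friction, $\tau_d$ is a disturbance, $(V_m(q,v)v)_i=\sum_{j,l}\Gamma_{ijl}v_jv_l$, and

$$M_{ij}=\int\partial_ip\cdot\partial_jp\,d\mathfrak m,\quad \Gamma_{ijl}=\int\partial_ip\cdot\partial_j\partial_lp\,d\mathfrak m,\quad G_i=g_0\int\mathbf b_3\cdot\partial_ip\,d\mathfrak m.\tag{2}$$

In Eq. (2), $\mathfrak m$ is the mass distribution, $g_0$ is the gravitational acceleration, and $\mathbf b_3$ is the upward unit vector.

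Let $\beta_i\in[0,\pi/2]$ be the angle between the unoriented axes $i$ and $i+1$. It does not depend on $q$. The *total twist* of the arm is

$$T=\beta_1+\dots+\beta_{n-1}.$$

Only link $n$ moves with $q_n$, so

$$G_n(q)=\mu\,\mathbf b_3^\top\mathcal R_n(q)\,\xi.\tag{3}$$

Here $\xi\perp z_n$ is a constant unit vector, and $\mu$ is the weight of link $n$ times the distance of its center of mass from axis $n$.

We take only the discrete model and the controller from [1]. With sampling period $h$, position $x_1$ and velocity $x_2$, the model is

$$x_1(k+1)=x_1(k)+hx_2(k),$$

$$\frac{M(x_1(k+1))x_2(k+1)-M(x_1(k))x_2(k)}{h}=u-V_mx_2-G-F-\tau_d,$$

with the right side evaluated at time $k$. For a reference $x_{1d}$ and gains $c_1,c_2$, set

$$e_1=x_1-x_{1d},\qquad \alpha(k)=\frac{c_1e_1(k)-x_1(k)+x_{1d}(k+1)}{h},\qquad e_2=x_2-\alpha.$$

The control is $u=\hat f(x_a)+c_2e_2$, where the actor $\hat f$ receives

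$$x_a(k)=\big(x_1(k),x_2(k),e_1(k),e_2(k),x_{1d}(k+2)\big)\in\mathbb R^{5n}.$$

The value $\alpha(k+1)$ is the linear function $\alpha^+=(c_1^2e_1+c_1he_2-x_1-hx_2+x_{1d}(k+2))/h$ of $x_a(k)$. The actor is meant to represent

$$f(x_a)=\frac{M(x_1+hx_2)\alpha^+-M(x_1)x_2}{h}+V_m(x_1,x_2)x_2+G(x_1)+F(x_2),\tag{4}$$

because the errors satisfy

$$\begin{aligned}e_1(k+1)&=c_1e_1(k)+he_2(k),\\ h^{-1}M(x_1(k+1))\,e_2(k+1)&=c_2e_2(k)+(\hat f-f)(x_a(k))-\tau_d(k).\end{aligned}\tag{5}$$

Let $v(k)=(x_{1d}(k+1)-x_{1d}(k))/h$. Under perfect tracking the input is

$$x_a^d(k)=\big(x_{1d}(k),v(k),0,0,x_{1d}(k+2)\big),$$

and then $\alpha^+=v(k+1)$.

**Definition 1.** A *shallow network with $N$ nodes* is a function $\hat f=\sum_{i=1}^Nw_i\phi_i$ with $N\ge1$ and $w_i\in\mathbb R^n$. Each node $\phi_i(x)$ is a ridge function $\psi(a^\top x)$, a radial function $\psi(\|x-a\|^2)$, or a product $\prod_l\psi_l(x_l)$ over the coordinates of $x$. The vectors $a$ and the continuous functions $\psi,\psi_l$ are arbitrary and may differ between nodes.

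The actor of [1] has ridge nodes with hyperbolic tangent activation.

**Assumption 1.** The friction $F$ is continuous, and $\mu>0$.

**Assumption 2.** Each $F_i(v)$ is a linear combination of $v_i$ and $\tanh v_i$. A number $B\ge5$ bounds $h$, $1/h$, $|c_1|$, $g_0$, the total mass, and $\sum_l\|d_l\|$ for every material point.

Assumption 2 is needed only for the upper bounds, which hold on the box $\Omega=\{x_a:\|x_a\|_\infty\le B\}$.

## III. Sinusoidal References To Expose the Twist

We construct two references whose last-joint torques differ by a multiple of one entry of a long product of rotations.

**Step 1.** We first fold the arm so that many of its axes become successively perpendicular. Fix a horizontal unit vector $\mathbf b_1\perp z_1$, and put $\mathbf b_2=\mathbf b_3\times\mathbf b_1$.

**Lemma 1.** Let $r$ be an integer with $1\le r\le T/\pi$. Let $a_1=\mathbf b_1,a_2,\dots,a_{r+1}$ be unit vectors with $a_l\perp a_{l+1}$. Then there are joints $i_1<\dots<i_r$ and a posture in which axis $i_l$ is parallel to $a_l$ for $l\le r$, and $\mathcal R_n\xi=a_{r+1}$.

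**Proof of Lemma 1.** Put $i_0=1$. Let $i_{l+1}$ be the least $j>i_l$ with $\beta_{i_l}+\dots+\beta_{j-1}\ge\pi/2$. Each such sum is less than $\pi$, so $i_1,\dots,i_r$ exist.

Write $i=i_l$ and $j=i_{l+1}$. Turning a joint moves the direction of the next axis around a full cone and leaves all earlier axes fixed. We can therefore place the directions of axes $i,\dots,j-1$ consecutively along a great circle. The first and last then make the angle $s=\beta_i+\dots+\beta_{j-2}<\pi/2$.

As joint $j-1$ turns, the cosine of the angle between axes $i$ and $j$ takes every value from $\cos(s+\beta_{j-1})\le0$ to $\cos(s-\beta_{j-1})\ge0$. Choose the value zero. Turning joint $i$ now brings axis $j$ to any direction perpendicular to axis $i$. Doing this for $l=0,\dots,r-1$ places all the required axes.

If $i_r=n$, then $\mathcal R_n\xi\perp a_r$ already. Otherwise, turning joint $n$ moves $\mathcal R_n\xi$ around a great circle, so we can make it perpendicular to $a_r$. In both cases, turning joint $i_r$ brings it to $a_{r+1}$. ∎

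**Step 2.** Let $T\ge2\pi$ and $m=\lfloor T/(2\pi)\rfloor$. Apply Lemma 1 with $r=2m$ to the sequence

$$\mathbf b_1,\mathbf b_2,\ \dots,\ \mathbf b_1,\mathbf b_2,\ \mathbf b_3.$$

Choose the positive senses of the selected joints to agree with these vectors. This only changes signs of coordinates, which affects neither Definition 1 nor the assumptions.

Call the resulting posture $q_0^+$. Let $q_0^-$ be obtained from it by a half turn of joint $i_1$. Reducing modulo $2\pi$, we take both in $[-\pi,\pi]^n$.

For an amplitude $\rho>0$ and phases $\theta\in(\mathbb R/2\pi\mathbb Z)^m$, define $q^\pm(\theta)$ from $q_0^\pm$ as follows. For each $j\le m$, add $\rho\cos\theta_j$ to joint $i_{2j-1}$ and $\rho\sin\theta_j$ to joint $i_{2j}$. The two references are

$$x_{1d}^\pm(k)=q^\pm(kh\omega),\tag{6}$$

where $2\pi,h\omega_1,\dots,h\omega_m$ are linearly independent over $\mathbb Q$. Almost every $\omega\in\mathbb R^m$ qualifies. On these references, $x_a^d(k)=X^\pm(kh\omega)$ for continuous functions $X^\pm$ of the phases.

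Turning joints away from $q_0^+$ multiplies $\mathcal R_n(q_0^+)$ on the left by the rotations about their axes at $q_0^+$, in order. Eq. (3) and $\mathbf b_3^\top R(\mathbf b_1,\pi)=-\mathbf b_3^\top$ therefore give $G_n(q^\pm(\theta))=\pm\mu\Psi(\theta)$, where

$$\Psi(\theta)=\mathbf b_3^\top U(\theta_1)\cdots U(\theta_m)\mathbf b_3,\qquad U(t)=R(\mathbf b_1,\rho\cos t)R(\mathbf b_2,\rho\sin t).\tag{7}$$

**Step 3.** We now cancel the other torques. The half turn applies one rigid motion to links $i_1,\dots,n$. For $j,l\ge i_1$, it rotates all the vectors $\partial_jp$ and $\partial_j\partial_lp$ together. By Eq. (2), it leaves $M_{nj}$ and $\Gamma_{njl}$ unchanged.

The joints before $i_1$ are at rest, so only these entries occur in the last component of Eq. (4). The two references also have equal velocities and hence equal friction. Therefore, at every speed and sampling period,

$$f_n(X^+(\theta))-f_n(X^-(\theta))=2\mu\Psi(\theta).\tag{8}$$

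## IV. Harmonic Decomposition To Limit the Actor

### A. Basic Formulation

For functions of the phases, $\|\cdot\|_2$ is the $L^2$ norm under the uniform probability measure. Let $\mathcal H_0$ be the constants, and let $\mathcal H_r=\operatorname{span}\{\cos rt,\sin rt\}$ for $r\ge1$. The spaces $\mathcal H_{\kappa_1}\otimes\dots\otimes\mathcal H_{\kappa_m}$, with $\kappa\in\{0,1,\dots\}^m$, form an orthogonal decomposition of $L^2$. We write $g_\kappa$ for the components of a function $g$, and $U_r$ for the entrywise projection of $U$ onto $\mathcal H_r$. Thus

$$\Psi_\kappa=\mathbf b_3^\top U_{\kappa_1}(\theta_1)\cdots U_{\kappa_m}(\theta_m)\mathbf b_3.\tag{9}$$

Let $c_x,s_x$ be the cosine and sine of $\rho\cos t$, and let $c_y,s_y$ be those of $\rho\sin t$. In the frame $\mathbf b_1,\mathbf b_2,\mathbf b_3$,

$$U=\begin{pmatrix}c_y&0&s_y\\ s_xs_y&c_x&-s_xc_y\\ -c_xs_y&s_x&c_xc_y\end{pmatrix}.$$

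Besides orthogonality, we use three properties of this matrix.

**(P1)** Each entry contains only even (E) or only odd (O) harmonics, and only cosines (C) or only sines (S), in the pattern

$$\begin{pmatrix}\mathrm{EC}&\mathrm{ES}&\mathrm{OS}\\ \mathrm{ES}&\mathrm{EC}&\mathrm{OC}\\ \mathrm{OS}&\mathrm{OC}&\mathrm{EC}\end{pmatrix}.$$

This follows from the substitutions $t\mapsto t+\pi$ and $t\mapsto-t$. Hence the entries in each column of $U_r$ are mutually orthogonal. Moreover, $U_r$ preserves the index sets $\{1,2\}$ and $\{3\}$ for even $r$, and exchanges them for odd $r$.

**(P2)** We have $U_0=\operatorname{diag}(\lambda,\lambda,\lambda')$. The third row and the third column of $U_1$ are

$$(-A_2\sin t,\ A_1\cos t,\ 0)\quad\text{and}\quad(A_1\sin t,\ -A_2\cos t,\ 0)^\top.$$

Here $A_1$ and $A_2$ are the means of $2s_x\cos t$ and $2s_xc_y\cos t$. This follows from (P1) and the substitution $t\mapsto\pi/2-t$, which exchanges the subscripts $x$ and $y$.

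**(P3)** If $\rho\le1$, the diagonal entries of $U$ are everywhere at least $e^{-\rho^2}$, and

$$A_1\ge\tfrac56\rho,\qquad A_2\ge\tfrac56\rho e^{-\rho^2}.$$

Indeed, $\cos s\ge e^{-s^2}$ and $s\sin s\ge\frac56s^2$ for $|s|\le1$.

### B. Actor Network

Divide the phases into *row phases* and *column phases*. In orthonormal product bases, the coefficients of a component $g_\kappa$ form a matrix with Frobenius norm $\|g_\kappa\|_2$. The rank and singular values of $g_\kappa$ are those of this matrix.

**Lemma 2.** For every node $\phi$ of Definition 1, every $\kappa$ and every division of the phases, $(\phi\circ X^\pm)_\kappa$ has rank at most one.

**Proof of Lemma 2.** The nonconstant coordinates of $X^\pm$ come in pairs. Read as a complex number, each pair is a constant plus $\zeta e^{\mathrm i\theta_j}$, where $\zeta$ is one of

$$\rho,\qquad \rho(e^{\mathrm ih\omega_j}-1)/h,\qquad \rho e^{2\mathrm ih\omega_j}.$$

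Since $|\zeta e^{\mathrm i\theta_j}|$ is constant, both $a^\top X^\pm$ and $\|X^\pm-a\|^2$ have the form

$$\gamma_0+\sum_j\gamma_j\cos(\theta_j-\varphi_j).$$

A ridge or radial node is therefore even in each variable $\theta_j-\varphi_j$ separately. Its $\kappa$-component is a multiple of $\prod_j\cos\big(\kappa_j(\theta_j-\varphi_j)\big)$, which has rank at most one.

Each coordinate of $X^\pm$ depends on at most one phase. A product node is therefore a product of functions of single phases, and so is each of its components. ∎

## V. Width Analysis

We first show that most of $\Psi$ lies in components with many equal singular values. We then derive the bounds on width and on tracking error.

### A. Preliminaries

Let $0<\rho\le1$ and $L=\lceil\rho^{-2}\rceil$, so that $1\le L\rho^2\le2$. Cut the phases into $n_s=\lfloor m/(2L)\rfloor$ consecutive *segments* of length $2L$, followed by a remainder. The first half of each segment consists of row phases. All other phases are column phases.

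Given $\kappa$, call a segment *marked* if both of the following hold:

- The entries of $\kappa$ before the segment have an even sum.
- In each half of the segment, one entry of $\kappa$ equals $1$ and the others equal $0$.

Let $\nu(\kappa)$ be the number of marked segments.

**Lemma 3.** If $g_\kappa$ has rank at most $N'$, then

$$\|\Psi_\kappa-g_\kappa\|_2^2\ge\big(1-N'2^{-\nu(\kappa)}\big)\|\Psi_\kappa\|_2^2.$$

**Proof of Lemma 3.** Consider a marked segment with its ones at positions $j<l$. By (P1), the row vector entering this segment in Eq. (9) is a multiple of $\mathbf b_3^\top$. By (P1) and (P2), the factors of the segment send $\mathbf b_3^\top$ to

$$-\sigma_{jl}\cos(\theta_j-\theta_l)\,\mathbf b_3^\top,\qquad \sigma_{jl}=A_1A_2\,\lambda^{\,l-j-1}(\lambda')^{\,2L-1-(l-j)}.\tag{10}$$

Thus $\Psi_\kappa$ is a product of $\nu(\kappa)$ factors $\cos(\theta_j-\theta_l)$ on disjoint pairs of phases, and a function of the other phases.

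Each factor $\cos\theta_j\cos\theta_l+\sin\theta_j\sin\theta_l$ joins a row phase to a column phase and has matrix $\frac12I_2$. Up to scaling and ordering, the matrix of $\Psi_\kappa$ is therefore the Kronecker product of $I_{2^{\nu(\kappa)}}$ with another matrix. Every nonzero singular value occurs at least $2^{\nu(\kappa)}$ times, so its square is at most $2^{-\nu(\kappa)}\|\Psi_\kappa\|_2^2$.

By the Eckart-Young theorem, subtracting a matrix of rank at most $N'$ lowers the squared Frobenius norm by at most the sum of the $N'$ largest squared singular values. The claim follows. ∎

**Lemma 4.** With $\delta=e^{-10}$,

$$\Big|\|\Psi\|_2^2-\tfrac13\Big|\le(1-\delta)^{n_s},\qquad \sum_\kappa2^{-\nu(\kappa)}\|\Psi_\kappa\|_2^2\le\big(1-\tfrac12\delta^2\big)^{\lfloor n_s/2\rfloor}.$$

**Proof of Lemma 4.** Consider a Markov chain on $\{1,2,3\}$ that starts at $3$. With probability $\|(U_r)_{ab}\|_2^2$, it moves from $a$ to $b$ and emits the label $r$. By Parseval's identity, its transition matrix is $S_{ab}=\|U_{ab}\|_2^2$. This matrix is doubly stochastic because $U$ is orthogonal.

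If a row vector $y$ depends only on other phases, the column orthogonality in (P1) gives

$$\|(yU_r)_b\|_2^2=\sum_a\|y_a\|_2^2\,\|(U_r)_{ab}\|_2^2.$$

By induction, $\|\Psi_\kappa\|_2^2$ is the probability that the chain emits $\kappa$ and ends at $3$. In particular, $\|\Psi\|_2^2=(S^m)_{33}$.

By (P2) and (P3),

$$S_{aa}\ge e^{-2\rho^2},\qquad \min(S_{13},S_{23})\ge\tfrac12\min(A_1^2,A_2^2)\ge\tfrac13\rho^2e^{-2\rho^2}.$$

For $a\ne3$, the $2L$ paths that jump once, from $a$ to $3$, give

$$(S^{2L})_{a3}\ge\tfrac23L\rho^2e^{-4L\rho^2}\ge\tfrac23e^{-8}\ge\delta.$$

Also $(S^{2L})_{33}\ge e^{-8}\ge\delta$. Each segment therefore contracts total variation distance by the factor $1-\delta$. The uniform distribution is stationary, which proves the first inequality.

By (P1), the chain is at $3$ exactly when the labels emitted so far have an even sum. Property (P3) gives $\sigma_{jl}\ge\frac23\rho^2e^{-4}$. By Eq. (10), a segment entered at state $3$ is marked with probability

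$$\tfrac12\sum_{j,l}\sigma_{jl}^2\ge\tfrac29L^2\rho^4e^{-8}\ge\delta.$$

Group the segments into $\lfloor n_s/2\rfloor$ consecutive pairs. Given any past, with probability at least $\delta^2$ the first segment of a pair ends at $3$ and the second is marked. Successive conditioning gives $\mathbb E\,2^{-\nu}\le(1-\delta^2/2)^{\lfloor n_s/2\rfloor}$. The sum in the lemma is this expectation restricted to paths that end at $3$. ∎

For a trigonometric polynomial in $q$, let $\|\cdot\|_W$ be the sum of the absolute values of its complex Fourier coefficients. This norm is submultiplicative.

**Lemma 5.** Under Assumption 2, the functions $M_{ij}$, $\Gamma_{ijl}$ and $G_i$ are trigonometric polynomials with frequencies in $\{-2,\dots,2\}^n$ and with $\|\cdot\|_W\le3B^3e^{2T}$.

**Proof of Lemma 5.** Write $R(z_i,t)=\sum_{s=-1}^1e^{\mathrm ist}y_{i,s}y_{i,s}^*$ with orthonormal eigenvectors $y_{i,s}$. Let $O_i$ be the matrix with entries $|y_{i,s}^*y_{i+1,s'}|$.

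To compute $O_i$, take a unit vector $a$ perpendicular to both axes. Up to phases, the eigenvectors for an axis $z$ are $z$ and $(a\mp\mathrm i\,z\times a)/\sqrt2$. Up to the order of its columns,

$$O_i=\frac12\begin{pmatrix}1+\cos\beta_i&0&1-\cos\beta_i\\0&2\cos\beta_i&0\\1-\cos\beta_i&0&1+\cos\beta_i\end{pmatrix}+\frac{\sin\beta_i}{\sqrt2}\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$

The two terms have spectral norms $1$ and $\sin\beta_i$, so $\|O_i\|\le e^{\beta_i}$. Expanding the product in Eq. (1) gives, for every unit vector $b$,

$$\|b^\top\mathcal R_ld_l\|_W\le\|O_1\|\cdots\|O_{l-1}\|\,\|d_l\|\le e^T\|d_l\|.$$

All frequencies here lie in $\{-1,0,1\}^n$, so differentiation does not increase this norm. Every coordinate of $\partial_ip$ and $\partial_j\partial_lp$ thus has norm at most $Be^T$. Eq. (2) completes the proof. ∎

### B. Lower bound, upper bound, and tracking results

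**Theorem 1.** (Lower Bound) There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, and let $T\ge2\pi$, $0<\rho\le1$, $h>0$ and $N\ge1$. Let $\omega$ be as in Eq. (6). Then, for at least one of the two references in Eq. (6), every shallow network with $N$ nodes satisfies

$$\lim_{k\to\infty}\frac1k\sum_{j<k}\big|(\hat f_n-f_n)(x_a^d(j))\big|^2\ \ge\ E_N:=\mu^2\Big(\frac13-4Ne^{-c\rho^2T}\Big).\tag{11}$$

**Proof of Theorem 1.** By Weyl's equidistribution theorem, the limit equals $\|(\hat f_n-f_n)\circ X^\pm\|_2^2$. Suppose that networks $\hat f^+$ and $\hat f^-$ violate Eq. (11) on the respective references. Put

$$g=\frac{\hat f_n^+\circ X^+-\hat f_n^-\circ X^-}{2\mu}.$$

Eq. (8) and the triangle inequality give $\|\Psi-g\|_2^2<E_N/\mu^2$.

By Lemma 2, every $g_\kappa$ has rank at most $2N$. Summing Lemma 3 over $\kappa$ and using Lemma 4, we get

$$\|\Psi-g\|_2^2\ge\|\Psi\|_2^2-2N\sum_\kappa2^{-\nu(\kappa)}\|\Psi_\kappa\|_2^2\ge\frac13-3N\big(1-\tfrac12\delta^2\big)^{\lfloor n_s/2\rfloor}.\tag{12}$$

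Finally,

$$\lfloor n_s/2\rfloor=\Big\lfloor\frac{T}{8\pi L}\Big\rfloor\ge\frac{\rho^2T}{16\pi}-1.$$

With $c=\delta^2/(32\pi)$, the right side of Eq. (12) is at least $E_N/\mu^2$. This is a contradiction. ∎

**Remark 1.** A reconstruction bound that is valid on the zero-error inputs of both references must satisfy $\epsilon_{am}^2\ge E_N$, however the two weight layers are chosen. The constant $1/3$ is optimal. If $F(0)=0$ and $\omega\to0$, then $f_n\circ X^\pm\to\pm\mu\Psi$. By Lemma 4, the error of the zero network then tends to $\mu^2/3$ as $\rho^2T\to\infty$. In this regime, $e^{o(\rho^2T)}$ nodes remove a vanishing fraction of the last joint's mean square torque.

**Remark 2.** On slow references of the form (6), the exponent $\rho^2T$ is optimal up to a factor $O(\log(2/\rho))$. Since $|\partial_j\Psi|\le\rho$, we have

$$\sum_\kappa(\kappa_1^2+\dots+\kappa_m^2)\|\Psi_\kappa\|_2^2\le m\rho^2.$$

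Keeping the components with $\sum_j\kappa_j\le D=\lceil m\rho^2/\epsilon^2\rceil$ therefore leaves an $L^2$ error of at most $\epsilon$. What remains is a polynomial of degree at most $D$ in the $2m$ moving angles. It uses at most $\binom{2m+D}{D}$ product nodes. For fixed $\epsilon\le1$ and $m\rho^2\ge1$, this number is $\exp O(\rho^2T\log(2/\rho))$.

**Remark 3.** Replacing the angles in $x_1$ and $x_{1d}(k+2)$ by their sines and cosines does not remove the obstruction. For such an actor and $T\ge5\pi$, Eq. (11) holds with $\rho=1$ on one of two references with constant joint speeds.

To see this, put $m=\lfloor(T/\pi-1)/4\rfloor$, $Y=R(\mathbf b_1,1)$ and $y_j=Y^j\mathbf b_3$. Apply Lemma 1 to the blocks $(\mathbf b_1,y_{j-1},\mathbf b_1,y_j)$ for $j=1,\dots,m$, followed by $\mathbf b_1,y_m$. In block $j$, turn the second joint by $\theta_j$ and the fourth by $-\theta_j$. The powers of $Y$ telescope, and Eqs. (7) and (8) hold with

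$$U(t)=R(\mathbf b_3,t)\,Y\,R(\mathbf b_3,-t)=R(\mathbf b_1\cos t+\mathbf b_2\sin t,\,1).$$

Rodrigues' formula gives (P1)-(P3) with $\rho=1$ and $A_1=A_2=\sin1$. The nonconstant inputs again form pairs that move on circles, so Lemma 2 applies. Eq. (12) now holds with $\lfloor n_s/2\rfloor\ge T/(16\pi)-2$, which gives Eq. (11).

**Theorem 2.** (Upper Bound) There is an absolute constant $C$ such that, under Assumption 2 and for $0<\epsilon\le1$, the bound $\sup_\Omega\|\hat f-f\|\le\epsilon$ is attained by each of the following tanh networks with biases:

1. a network with one hidden layer and at most $(nB/\epsilon)^Ce^{4T}$ nodes;
2. a network with at most $C\log(2n)$ hidden layers and at most $(nB/\epsilon)^C$ nodes.

**Proof of Theorem 2.** Write "poly" for a quantity bounded by an absolute power of $nB/\epsilon$. Note that $T\le\pi n/2$ is poly.

We use a standard fact [17]: on a compact interval, a polynomial of degree $D$ is a uniform limit of tanh networks with $D+1$ nodes. Indeed, choose $b$ at which neither $\tanh$ nor any of its derivatives vanishes. The $r$th derivative of $\tanh(at+b)$ in $a$ at $a=0$ is $t^r\tanh^{(r)}(b)$. For $r\le D$, these derivatives are limits of finite differences on the same $D+1$ values of $a$.

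For part 1, it suffices to approximate each component of $f$ within $\epsilon_0=\epsilon/n$. Its friction term needs three nodes. By Eq. (4) and Lemma 5, the rest can be written as $\Lambda\,\mathbb E\chi$, where

$$1\le\Lambda\le\mathrm{poly}\cdot e^{2T},\qquad \chi=\ell_1\ell_2\cos\ell_3.$$

Here $(\ell_1,\ell_2,\ell_3)$ is drawn from a finite set of triples of affine functions with $|\ell_1|,|\ell_2|\le1$ and $|\ell_3|\le\mathrm{poly}$ on $\Omega$.

We now sample, as in Maurey's argument used in [6]. Every $\chi$ is bounded by $1$ and has a poly Lipschitz constant. A grid with $e^{\mathrm{poly}}$ points therefore determines $\Lambda$ times any average of such functions to within $\epsilon_0/16$. For $n_0$ independent samples with mean $\bar\chi$, Hoeffding's inequality gives, at each grid point,

$$\Pr\big(\Lambda|\bar\chi-\mathbb E\chi|>\epsilon_0/8\big)\le2\exp\big(-n_0\epsilon_0^2/(128\Lambda^2)\big).$$

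By a union bound, some sample of size $n_0=\mathrm{poly}\cdot\Lambda^2$ has error at most $\epsilon_0/4$ on all of $\Omega$.

Next replace each sampled $\chi$ by $t^{-2}\sin(t\ell_1)\sin(t\ell_2)\cos\ell_3$, with $t^2=\epsilon_0/(2\Lambda)$. This adds an error of at most $\Lambda t^2/3=\epsilon_0/6$. Each replacement is a combination of four cosines of affine functions. The arguments are poly, and the absolute values of all coefficients sum to $\Lambda/t^2\le e^{\mathrm{poly}}$. Taylor polynomials of poly degree therefore approximate the cosines with total error at most $\epsilon_0/4$. Applying the standard fact to each polynomial proves part 1.

For part 2, observe that every first or second derivative of $\mathcal R_l$ is a product of at most $n$ matrices of norm at most one. Each factor is affine in the sine and cosine of one angle. A balanced tree computes the product in $\lceil\log_2n\rceil$ rounds of multiplication. The integrals in Eq. (2) are linear or bilinear forms in these products, with poly coefficients. Thus $f-F$ is obtained from $x_a$ and the sines and cosines of $x_1$ and $x_1+hx_2$ by linear maps and poly multiplications, in $O(\log(2n))$ rounds.

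Changing each factor by at most $s\le1/n$ changes such a product by at most $ens$. Taylor polynomials of poly degree may therefore replace the sines and cosines. The first hidden layer approximates these polynomials, the inputs and the friction.

Since $ab=((a+b)^2-(a-b)^2)/4$, each later round needs only squares and copies of earlier values. By the standard fact, one hidden layer implements a round to any accuracy with a fixed number of nodes per operation. Uniform continuity on compact sets completes the proof. ∎

**Corollary 1.** (Width Characterization) Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\min(1,\mu/2)$. Let $N^*\ge1$ be the least width of a tanh network with biases and one hidden layer that satisfies $\sup_\Omega\|\hat f-f\|\le\epsilon$. Then

$$\frac{e^{cT}}{48}\le N^*\le(nB/\epsilon)^Ce^{4T}.$$

In particular, for a family of such arms with $B$ and $1/\epsilon$ polynomial in $n$, the width $N^*$ is polynomial in $n$ if and only if $T=O(\log n)$.

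**Proof of Corollary 1.** The upper bound is Theorem 2. The lower bound is trivial for $T<2\pi$. Otherwise take $\rho=1$ and $|\omega_j|\le1$, so that both references stay in $\Omega$. Theorem 1 gives $\frac14\ge\frac13-4N^*e^{-cT}$. ∎

We now let the weights adapt online. Put $\bar M=\max_q\|M(q)\|$.

**Theorem 3.** (Tracking Result) In the setting of Theorem 1, take a reference for which Eq. (11) holds. Let $\tau_d=0$ and $|c_1|\le1$, and suppose that $0<E<E_N$. Let $\hat f(x;w)$ be jointly continuous, and let it be a shallow network with $N$ nodes for each $w$ in a compact set $\mathcal W$.

Then there is an $\eta>0$ with the following property. Consider any closed-loop run in which $w(k)\in\mathcal W$ and $\limsup_k\|w(k+1)-w(k)\|<\eta$. Suppose that the residual $\tilde f_k=\hat f(\cdot\,;w(k))-f$ satisfies

$$\|\tilde f_k(x_a(k))-\tilde f_k(x_a^d(k))\|\le K\big(\|e_1(k)\|+h\|e_2(k)\|\big)\tag{13}$$

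for all $k$ and some $K\ge0$. Then

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\|e_1(j)\|^2\ge\frac{E}{\big(3K+2|c_2|/h+2\bar M/h^2\big)^2}.\tag{14}$$

**Proof of Theorem 3.** Let $X$ be the input map of the chosen reference. The function

$$H(\theta,w)=\|\hat f(X(\theta);w)-f(X(\theta))\|^2$$

is uniformly continuous, and its mean over $\theta$ is at least $E_N$ for every $w\in\mathcal W$.

For a continuous function, the convergence in Weyl's theorem is uniform in the initial phase. By compactness it is also uniform in $w$. Hence there is a window length $k_1$ with

$$\frac1{k_1}\sum_{j<k_1}H(\theta+jh\omega,w)\ge\frac{E_N+E}2\quad\text{for all }\theta\text{ and }w.$$

Choose $\eta$ so that changing $w$ by at most $k_1\eta$ changes $H$ by at most $(E_N-E)/2$. Then $\|\tilde f_j(x_a^d(j))\|^2$ has average at least $E$ over every sufficiently late window.

Eqs. (5) and (13) give

$$\|\tilde f_j(x_a^d(j))\|\le\frac{\bar M}{h}\|e_2(j+1)\|+|c_2|\,\|e_2(j)\|+K\big(\|e_1(j)\|+h\|e_2(j)\|\big).$$

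Eq. (5) also gives $h\|e_2(j)\|\le\|e_1(j+1)\|+\|e_1(j)\|$. By Minkowski's inequality,

$$\sum_{j<k}\|\tilde f_j(x_a^d(j))\|^2\le\Big(3K+\frac{2|c_2|}h+\frac{2\bar M}{h^2}\Big)^2\sum_{j\le k+1}\|e_1(j)\|^2.$$

Dividing by $k$ proves Eq. (14). ∎

**Remark 4.** The difference $x_a-x_a^d$ is linear in $(e_1,e_2)$. A finite $K$ therefore exists for a tanh actor with bounded weights, bounded errors and locally Lipschitz friction. The condition on the increments holds whenever the weights converge. The theorem leaves room for high gain and fast adaptation, which can reduce the tracking error without representing $f$.

## VI. Case Study

Two analytical examples show the range of the results.

**Example 1.** A planar arm has $T=0$. Under Assumption 2, Theorem 2 gives polynomial width for any number of joints. The one-link and two-link arms simulated in [1] have this geometry.

Now tilt every axis by $n^{-1/2}$ radians relative to the preceding one, so that $T=(n-1)/\sqrt n$. Under the assumptions of Corollary 1, with $B$ and $1/\epsilon$ polynomial in $n$, the required width becomes $e^{\Theta(\sqrt n)}$.

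**Example 2.** Consider a snake-like arm that satisfies Assumption 1 and has $n=4r$ joints, perpendicular consecutive axes and a horizontal first axis. Every joint can be selected in Step 2, so we may take $m=2r$. For any $\rho>0$, (P1) and (P2) give

$$\Psi_{(1,\dots,1)}=(-A_1A_2)^r\prod_{j=1}^r\cos(\theta_{2j-1}-\theta_{2j}).$$

With the odd phases as rows, this component has $2^r$ equal singular values. The Jacobi-Anger expansion gives $A_1=2J_1(\rho)$ and $A_2=\sqrt2J_1(\sqrt2\rho)$, where $J_1$ is the Bessel function. At $\rho=3/2$, we have $A_1A_2/\sqrt2>0.63$.

Apply the argument of Theorem 1 to this component alone. On one of the two references, every shallow network with $N\le2^{r-1}$ nodes has root mean square torque error at least

$$\mu\,(0.63)^r\sqrt{1-2^{1-r}N}.$$

With 20 joints and eight nodes, the error is at least 7% of $\mu$. With 32 joints and 64 nodes, it is at least 1.7% of $\mu$.

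## VII. Conclusion

This study bounds how far the reconstruction error in the design of [1] can be reduced by widening the actor. Under Assumptions 1 and 2, and for errors of at most $\min(1,\mu/2)$, the width required on the input box is exponential in the total twist, up to constants in the exponent and polynomial factors. The lower bound persists when the network sees only a single sinusoidal reference. Logarithmic depth removes the dependence on twist.

The constant $c$ is very small, so Theorem 1 is a scaling law and gives no numerical bound for six-joint arms. The upper bounds use biases, which the actor of [1] lacks. They neither control the size of the weights nor show that a learning rule finds them. The exact constant in the exponent, and the size needed with two hidden layers, remain open.
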